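\documentclass[aps,prl,onecolumn,superscriptaddress]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\textbf{Quantum concepts from three environments,\\ and locality from the spectrum at every interaction order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The latent variables of a quantum system are its subsystems. We ask how many environments are needed to recover them when an unknown global isometry hides the tensor product. For generic $k$-body interactions among $n$ subsystems of dimension $d$, with $k,d\geq2$ fixed and $n$ large, the answer is exactly three over an arbitrary unknown background, and exactly two without a background. Unlike their classical counterparts, these numbers do not grow with the number of concepts. The main step is to prove the $k$-local form of the conjecture of Cotler, Penington and Ranard, for every $k$ and $d$: a generic $k$-local Hamiltonian on sufficiently many qudits is determined by its spectrum, up to local unitaries, permutations and transposition.
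\end{abstract}

\maketitle

Causal representation learning (CRL) recovers hidden variables by comparing the distributions that a system produces in different environments. Duffy \emph{et al.}~\cite{Duffy} proposed it as a way to discover the variables of a physical theory. Building on Ref.~\cite{Rajendran}, they proved that $r+2$ environments with Gaussian selection identify $r$ real-valued concepts. The standard nonparametric theorems use $2r+1$ environments or more~\cite{HST,Zhang}. Duffy \emph{et al.} also tested their method on a quantum model, but their theorem concerns classical densities. It does not say whether quantum degrees of freedom can themselves be identified.

These degrees of freedom are tensor factors of Hilbert space, or equivalently commuting algebras of observables~\cite{ZLL}. The closest work on recovering them is by Cotler, Penington and Ranard~\cite{CPR}. They conjectured that a generic local Hamiltonian has no \emph{dual}, meaning no inequivalent local Hamiltonian with the same spectrum. For each class and system size they reduced the conjecture to finding one suitable example, and they found an example numerically among short translation-invariant chains. Later work has searched numerically for subsystems that fit a spectrum~\cite{LS}. Stoica~\cite{Stoica} pointed out that one Hamiltonian can never fix the subsystems themselves, and Ref.~\cite{Soulas} considers supplying a state in addition. Reconstruction of a Hamiltonian from an eigenstate~\cite{QR} takes the subsystems as known.

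We prove the conjecture for $k$-local Hamiltonians, for every interaction order and local dimension and all large system sizes. We then use it to find the exact number of environments that quantum CRL requires.

\textit{Framework---}In Ref.~\cite{Duffy}, an environment adds a simple function of the concepts to the logarithm of an arbitrary background density. We keep this form and replace densities by density matrices. The simple function becomes a few-body Hamiltonian, and the injective mixing map becomes an isometry.

\emph{Setup---}Let $\mathcal H=(\mathbb C^d)^{\otimes n}$. Let $V$ be the real vector space of $k$-local Hamiltonians on $\mathcal H$, that is, sums of Hermitian terms acting on at most $k$ sites each. In environment $e=1,\dots,m$ one observes
\begin{equation}\label{eq:model}
 \rho_e=Z_e^{-1}\,U\exp(-H_0-H_e\otimes1)\,U^\dagger,\qquad H_e\in V.
\end{equation}
Here $U$ is an unknown isometry from $\mathcal H\otimes\mathcal B$ into the observed Hilbert space, and $\mathcal B$ is an unknown finite-dimensional nuisance system. The background $H_0$ is any Hermitian operator on $\mathcal H\otimes\mathcal B$. The $i$th \emph{concept} is the algebra $\mathcal A_i$ of operators $UXU^\dagger$ with $X$ acting only on site $i$. On the common support of the states, the background cancels from the contrasts
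\begin{equation}\label{eq:contrast}
 \Phi_e:=\log\rho_1-\log\rho_e=U\bigl[(H_e-H_1+\alpha_e)\otimes1\bigr]U^\dagger,\qquad\alpha_e\in\mathbb R .
\end{equation}
A property is \emph{generic} if it holds outside a proper real algebraic subset.

\begin{theorem}[Identification of quantum concepts]\label{thm:id}
Fix $k,d\geq2$ and let $n$ be sufficiently large. Let $m=3$, let $(H_1,H_2,H_3)\in V^3$ be generic, and let $U,\mathcal B,H_0$ be arbitrary. If any other model \eqref{eq:model} with the same $n,k,d$ produces the same states, then
\begin{equation}\label{eq:id}
 \wt{\mathcal A}_i=\mathcal A_{\pi(i)}\qquad(i=1,\dots,n)
\end{equation}
for a permutation $\pi$. For $m=2$ this conclusion fails for every model. Among models with $H_0=0$, it holds generically for $m=2$ and always fails for $m=1$.
\end{theorem}

The competing model need not be generic. Classically, $m-1$ contrasts cannot separate the values of more than $m-1$ continuous concepts, whereas two noncommuting matrices can generate a full matrix algebra. That observation locates $\mathcal H$ as a whole. Splitting $\mathcal H$ into sites is the difficult part, and it rests on the next result. Let $G$ be the compact group of transformations of $V$ generated by one-site unitaries, permutations of the sites, and transposition.

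\begin{theorem}[Locality from the spectrum]\label{thm:spec}
For all $k,d\geq2$ there is $n_0(k,d)$ such that the following holds for $n\geq n_0(k,d)$. If $H\in V$ is generic and $\wt H\in V$ has the same eigenvalues as $H$, with multiplicity, then $\wt H\in GH$.
\end{theorem}

Thus one contrast already determines its own interactions up to $G$. The second contrast determines where the subsystems lie in the observed space. The proofs are in the Appendix.

\textit{Determining the number of concepts---}The Jacobian rank used for this purpose in Ref.~\cite{Duffy} has an elementary algebraic counterpart, which supplies the value of $n$ for Theorem~\ref{thm:id}.

\begin{proposition}[Counting quantum concepts]\label{prop:count}
For generic $(H_1,H_2,H_3)$, the contrasts $\Phi_2,\Phi_3$ and the projector onto the support generate an algebra of dimension $d^{2n}$. No model with fewer than $n$ concepts of dimension $d$ produces the same states.
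\end{proposition}

\textit{Conclusion---}Three environments determine the subsystems of a generic quantum system with few-body interactions, however many subsystems there are. The results concern exact states and provide no efficient estimator. The threshold $n_0$ that the proof gives is very large. Genericity refers to the full space of $k$-body couplings, so thin subfamilies, such as nearest-neighbour chains or the Schwinger model, are not covered.

\begin{center}\textbf{\large Appendix}\end{center}

Throughout, $k$ and $d$ are fixed and $n$ is large. Put $\ell=k-1$ and $q=d^2-1$. Operators carry the inner product $d^{-n}\operatorname{tr}X^\dagger Y$. Let $K\subset G$ be the group of local unitaries, so $\dim K=nq$. A \emph{partner} of $H$ is an element of $V$ with the same spectrum, and the \emph{fibre} of $H$ is its set of partners. Partners have equal norms. Hence fibres are compact, and any neighbourhood of the fibre of $H$ contains the fibres of all points near $H$. We use standard facts about analytic perturbation theory~\cite{Kato} and semialgebraic dimension~\cite{BCR}.

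Write $H_S$ for the component of $H$ that is traceless on each site of $S$ and trivial elsewhere. An element of $G$ that permutes no sites acts through orthogonal maps $R_i$ on the traceless matrices at each site. We will use the following fact.
\begin{quote}
(R) If such an element fixes generic components on two different sets containing $i$, each of size at least two, then $R_i=\pm1$.
\end{quote}
Indeed, contracting each component with itself over the other sites gives two generic positive $q\times q$ matrices, and $R_i$ commutes with both.

\section*{Proof of Theorem~\ref{thm:id}}

\noindent\textit{Proof strategy.} Apply Theorem~\ref{thm:spec} to the linear combinations of two contrasts, and show that one element of $G$ serves for all of them.

\begin{proof}
\emph{Step 1: A generic pair $H,H'\in V$ generates all matrices and is fixed by no anti-automorphism.} It suffices that the system $XH=HX$, $XH'=H'X$ has only scalar solutions, and that $XH^\top=HX$, $XH'^\top=H'X$ forces $X=0$. These are rank conditions, so one example is enough. Take $H$ diagonal with simple spectrum, which makes $X$ diagonal. Take a 2-local $H'$ with nonzero entries between all basis states that differ at one site, and with a non-real product of entries around some triangle. The first system makes $X$ constant. The second makes $X$ vanish on the triangle, and then everywhere.

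\emph{Step 2: An automorphism $\varphi$ that sends a generic pair into $V$ belongs to $G$.} By Theorem~\ref{thm:spec}, $\varphi H=g_0H$ and $g_0^{-1}\varphi H'=gH'$ for some $g_0,g\in G$. For all small $t$ we also have $H+t\,gH'=g_t(H+tH')$ with $g_t\in G$. The one-site components of $H$ have distinct norms, so $g_t$ permutes no sites. Comparing the norms of components as polynomials in $t$ gives
\begin{equation}\label{eq:pair}
 \|(gH')_S\|=\|H'_S\|,\qquad\langle H_S,(gH'-H')_S\rangle=0\qquad\text{for all }S .
\end{equation}
The first equation shows that $g$ permutes no sites.

Fix $H'$. The elements $g\neq1$ with exactly $j$ factors $R_i\neq\pm1$ form a set of dimension at most $jq$. By (R), each moves at least $j(n-2)/2$ two-site components of $H'$. If $j=0$, it moves a one-site component. In both cases Eq.~\eqref{eq:pair} imposes more than $jq$ independent linear conditions on $H$. So $g=1$ for generic $H$. By Step 1, $g_0^{-1}\varphi$ is the identity.

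\emph{Step 3: Compare the models.} Apply Step 1 to $H_2-H_1$ and $H_3-H_1$. The contrasts generate $U(\operatorname{End}\mathcal H\otimes1)U^\dagger$. This algebra lies in the corresponding algebra of the second model, and equals it by dimension. The two parametrisations of it differ by an automorphism $\varphi$ of $\operatorname{End}\mathcal H$, which sends both differences into $V$. Step 2 gives Eq.~\eqref{eq:id}. When $H_0=0$, use $\log\rho_1$ and $\log\rho_2$ in place of the contrasts.

\emph{Step 4: Fewer environments never suffice.} This is the dimension count of Ref.~\cite{Stoica}. Let $m=2$. The unitaries on $\mathcal H$ that commute with $H_2-H_1$ contain a torus of dimension $d^n>nq+1$. So one of them, $u$, does not permute the site algebras. Replacing $U$ by $Uu$ and $H_0$ by $u^\dagger(H_0+H_1)u-H_1$ preserves both states and violates Eq.~\eqref{eq:id}. For $H_0=0$ and $m=1$, take $u$ commuting with $H_1$.
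\end{proof}

\section*{Proof of Theorem~\ref{thm:spec}}

\noindent\textit{Proof strategy.} Real solutions of polynomial equations can appear when the parameters cross a singular hypersurface. We show that the spectral map has no such hypersurface (Lemma~\ref{lem:sparse}). A dual that exists on an open set can therefore be continued throughout $V$ (Lemma~\ref{lem:cover}). We continue it towards a generic diagonal Hamiltonian close to a ferromagnet, which is singled out by an extremal property of product states. The dual must then approach a diagonal Hamiltonian too (Lemma~\ref{lem:anchor}). Perturbation theory to third order shows that this is impossible (Lemma~\ref{lem:local}). The argument is an induction on $d$, starting at $d=2$.

\emph{Notation.} Label the basis by configurations $s\in\{0,\dots,d-1\}^n$. A monomial is a product of indicators $[s_i=a]$, $a\neq0$, on distinct sites. Let $\cP_j$ be the span of the monomials with at most $j$ factors, with $\cP_j=0$ for $j<0$. The diagonal elements of $V$ form the real space $\cD=\cP_k$. For the uniform measure, hypercontractivity gives $\|f\|_4\leq C_{j,d}\|f\|_2$ on $\cP_j$~\cite{ODonnell}. With the Cauchy--Schwarz inequality this implies:
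\begin{quote}
(H) A set whose density is small enough, in terms of $j$ and $d$, carries at most half of $\|f\|_2^2$ for any $f\in\cP_j$.
\end{quote}

A \emph{transition} $\tau=(F,a,b)$ consists of a set $F$ of between $1$ and $k$ sites and two configurations on $F$ that differ at every site. Put $w=k-|F|$. Every complex $k$-local matrix is uniquely $D+W$, with $D$ diagonal and $W=\sum_\tau W_\tau\,|a\rangle\langle b|_F$. The \emph{amplitude} $W_\tau\in\cP_w$ is a function of the sites outside $F$. The \emph{gap} is $\Delta_\tau=D(a,\cdot)-D(b,\cdot)$, and $D\mapsto\Delta_\tau$ maps onto $\cP_\ell$ on those sites.

If $D$ has simple spectrum, the eigenvalues of $D+\eps W\in V$ form a function $E=D+\eps^2Q+\eps^3T+O(\eps^4)$ of $s$, where
\begin{equation}\label{eq:pert}
 Q(s)=\sum_\tau\frac{[s_F=a]\,|W_\tau|^2}{\Delta_\tau},\qquad
 T(s)=\sum_{s',s''}\frac{W_{ss'}W_{s's''}W_{s''s}}{(D(s)-D(s'))(D(s)-D(s''))}.
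\end{equation}
Let $\cL(D)$ be the span of $\cP_k$ and of all functions $[s_F=a]f/\Delta_\tau$, with $f\in\cP_{2w}$ a function of the sites outside $F$. It contains $Q$. Finally, let $\sigma(H)$ be the coefficient vector of the characteristic polynomial, and put $N=\dim V-nq$.

\begin{lemma}[Separation of transitions]\label{lem:sparse}
(a) Let $D\in\cD$ be generic. If $\sum_\tau[s_F=a]f_\tau/\Delta_\tau\in\cP_k$, with $f_\tau\in\cP_{2w}$ on the sites outside $F$, then $f_\tau\in\Delta_\tau\cP_{2w-\ell}$ for every $\tau$.
(b) The complex $k$-local matrices at which $\operatorname{rank}d\sigma<N$ form a variety of codimension at least two.
\end{lemma}

\begin{proof}
\emph{Step 1: Build a sparse test family.} Fix $M$ large in terms of $k,d$, and then take $n$ much larger. Split $A=\{5,5^2,\dots,5^{7(d-1)M\ell}\}$ into \emph{blocks} of $\ell$ elements. Group the blocks into $7(d-1)$ \emph{stars} of $M$ blocks each. Identify the sites with $\mathbb Z_n$. Let $\Gamma_i$ consist of the sites $i+u'-u''$, where $u',u''\in e\cup\{0\}$ for some block $e$. Then
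\begin{equation}\label{eq:sparse}
 |(i+A)\cap\Gamma_j|\leq k\qquad(i\neq j).
\end{equation}
To see this, suppose $u-u'+u''=j-i$ with $u\in A$. Expansions in base $5$ with digits $-1,0,1,2$ are unique. So either $u$ is one of at most two positions with a positive digit in $j-i$, or $u=u'$ lies in the block containing $j-i$. For the same reason, the only set $j+(e\cup\{0\})$ that contains both $i$ and $i+u$ has $j=i$ and $u\in e$.

For a site $i$ and a star $\gamma$, the \emph{counter} $x_{i\gamma}\in\cP_\ell$ is the number of blocks $e\in\gamma$ such that $s=1$ throughout $i+e$. Assign to each level $a\neq0$ three stars of type $J$, two of type $+$ and two of type $-$. Summing over the stars of the relevant level and type, define
\[
 D=\sum_{i,\,a\neq0}[s_i=a]\Bigl(h_{ia}+\sum_\gamma J_{i\gamma}x_{i\gamma}\Bigr),\qquad
 B=\sum_{i,\,a\neq0}\bigl(B^+_{ia}|a\rangle\langle0|_i+B^-_{ia}|0\rangle\langle a|_i\bigr),\qquad
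 B^\pm_{ia}=\sum_\gamma\beta_{i\gamma}x_{i\gamma}.
\]
Call a complex parameter point $(h,J,\beta)$ \emph{admissible} if, after deleting at most one coordinate, its coordinates are algebraically independent over $\mathbb Q$. Fix such a point. At most one of its coordinates vanishes.

Call $s$ \emph{degenerate} if $D(s)=D(s')$ for some $s'\neq s$. The rational linear relations among $(h,J)$ span at most one dimension, and the coefficients of $h$ in $D(s)-D(s')$ are $0,\pm1$. So all degenerate pairs give the same relation up to sign. That relation fixes the sites where $s$ and $s'$ differ, and their values there. Choose one such site $i_0$ and order the pairs so that $s_{i_0}$ is a fixed nonzero level. Let $Y$ be the set of sites read by one counter of type $J$ for this site and level. The relation fixes the value of that counter at $s$, and $s|_Y$ determines $s'|_Y$. The counter is binomially distributed. Hence the restrictions to $Y$ of the degenerate configurations have density $O(M^{-1/2})$. If nothing is degenerate, ignore $i_0$ and $Y$.

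\emph{Step 2: Treat counters as polynomial variables.} Put $c=k^2+2k$, and consider one counter $x$ on $M'$ blocks. There are functions $e_\alpha$ of its sites, with $e_0=1$ the only one of degree zero, that have two properties:
\begin{itemize}
\item Every $f\in\cP_j$ with $j\leq c$ equals $\sum_\alpha e_\alpha f_\alpha(x)$, for polynomials $f_\alpha$ with $\deg e_\alpha+\ell\deg f_\alpha\leq j$.
\item The $e_\alpha$ are linearly independent on each level set $x=t$ with $c\leq t\leq M'-2c$.
\end{itemize}
For a sum of Boolean variables this is the standard harmonic decomposition~\cite{FM}. There the $e_\alpha$ are a homogeneous basis of the multilinear polynomials of degree at most $c$ killed by $\sum_i\partial_i$, and they are independent on every slice at distance at least $c$ from both ends.

In general, use on each block the basis consisting of $1$, the all-ones indicator $y_e$, and $\mu'=\mu-\mu(1,\dots,1)$ for the remaining monomials $\mu$. Note that $y_e\mu'=0$. Let $e_\alpha$ be a product of factors $\mu'$ over at most $c$ blocks, times a basic harmonic polynomial in the $y_e$ of the other blocks. The first property follows from the Boolean case. So does the second, because $1$ and the $\mu'$ remain independent on $\{y_e=0\}$.

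Consequently there are functionals $\lambda_{\alpha,t}$, supported on $\{x=t\}$, such that $\lambda_{\alpha,t}(fR(x))=f_\alpha(t)R(t)$ for every $f\in\cP_c$ and every function $R$.

\emph{Step 3: Isolate a cluster.} Fix a set $C$ of between $1$ and $k$ sites. For each $i\in C$ and $a\neq0$, choose one star of each type that has a nonzero coefficient and does not define $Y$. Discard those translated blocks $i+e$ that meet $\Gamma_j$ for some $j\in C\cup\{i_0\}$, $j\neq i$. By Eq.~\eqref{eq:sparse}, only $O(1)$ blocks are lost. The remaining \emph{active} blocks are disjoint and avoid $C\cup Y$. Denote their counters by $u_{ia}$ for type $J$ and $z^\pm_{ia}$ for types $\pm$, and the corresponding coefficients by $J_{ia}$ and $\beta^\pm_{ia}$.

Let $y$ be the configuration of the inactive sites outside $C$. Call $y$ \emph{good} if it has no degenerate extension. All but a fraction $O(M^{-1/2})$ of the $y$ are good. For fixed $y$, and configurations $a,b$ on $C$, Step 1 gives
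\begin{equation}\label{eq:affine}
 D(a,\cdot)-D(b,\cdot)=\sum_{i\in C}(J_{ia_i}u_{ia_i}-J_{ib_i}u_{ib_i})+\text{const},\qquad
 B^\pm_{ia}=\beta^\pm_{ia}z^\pm_{ia}+\text{const},
\end{equation}
where $u_{i0}=0$ and the constants do not depend on active sites.

Suppose that $\sum_{C'}g_{C'}$ vanishes at all nondegenerate configurations. Here $|C'|\leq k$, and $g_{C'}$ is a sum of products $fR$, with $f\in\cP_{2k}$ and $R$ depending only on $\bigcup_{j\in C'}\Gamma_j$. Assume that no $C'$ strictly contains $C$. Assume also that each $R$ in $g_C$ is a function of $s_C$ times a ratio of products of at most $2k$ expressions \eqref{eq:affine}.

Fix $s_C$ and a good $y$. Apply the tensor product of the functionals from Step 2, with $\alpha$ now a multi-index. This turns $g_C$ into a rational function $R_\alpha(u,z)$, of degree bounded in terms of $k,d$. Every other $C'$ omits some $i\in C$. By Eq.~\eqref{eq:sparse}, $g_{C'}$ has degree at most $c$ in the sites $i+A$, so it becomes a polynomial of degree at most $c$ in each $u_{ia}$. Thus, for any choice of nonzero levels $v_i$,
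\begin{equation}\label{eq:diff}
 \prod_{i\in C}\nabla_{u_{iv_i}}^{\,c+1}\,R_\alpha=0,
\end{equation}
where $\nabla$ is the forward difference. This holds on a grid of side $M-O(1)$, and therefore identically.

In particular, $R_\alpha$ has no pole along a hyperplane whose equation involves every $u_{iv_i}$. Among finitely many parallel poles, the extreme one in the direction of a shift survives the corresponding difference.

\emph{Step 4: Prove (a).} Take a test point with algebraically independent coordinates, so that every $y$ is good. Treat the sets $F$ in decreasing order of size, applying Step 3 with $C=F$ and $s_F=a$. The gaps for different $b$ have non-proportional linear parts, so $\Delta_\tau$ divides every $f_{\tau,\alpha}$. Carry out the division in one counter. Counters have degree $\ell$ and $\deg\Delta_\tau\leq\ell$, so we obtain $f_\tau=\Delta_\tau r$ with $r\in\cP_{2w-\ell}$. The term $[s_F=a]r$ lies in $\cP_k$. Move it to the empty cluster and continue.

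For every $D$ with simple spectrum, the solution space in (a) contains $\bigoplus_\tau\Delta_\tau\cP_{2w-\ell}$, whose dimension does not depend on $D$. Equality holds at the test point, and hence generically.

\emph{Step 5: Compute the rank near an admissible point.} At $D+\eps B$, each nondegenerate $s$ labels a simple eigenvalue $E_s$, which is locally an analytic function of $\sigma$. Its derivative along $X_\tau|a\rangle\langle b|$ is a sum over walks from $a$ to $b$ through $s$, with steps given by $B$. The shortest walks from $a$ to $b$ move only sites of $F$. Their length $o(\tau)$ is the total number of nonzero entries of $a$ and $b$. After division by $\eps^{o(\tau)}$, the derivative is analytic at $\eps=0$, with value
\begin{equation}\label{eq:column}
 X_\tau(s)\sum_{\text{shortest walks through }s}\ \frac{\prod(\text{entries of $B$ along the walk})}{\prod_{t\neq s\text{ on the walk}}(D(s)-D(t))}.
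\end{equation}
Along a diagonal direction $X$ the limit is $X(s)$. We show that this limiting linear map has a kernel of dimension at most $nq$. Let $X$ lie in the kernel, and again treat $F$ in decreasing order of size.

Let $|F|\geq2$ and take $s_F=0$. Since $\deg X_\tau<\ell$, the coefficients $X_{\tau,\alpha}$ do not involve the counters. Scale all counters to infinity, and use the identity $\sum_{\text{orderings}}[t_1(t_1+t_2)\cdots(t_1+\dots+t_j)]^{-1}=(t_1\cdots t_j)^{-1}$. Then $R_\alpha$ tends to
\[
 \sum_{a,b}X_{(F,a,b),\alpha}\prod_{a_i\neq0}\frac{-\beta^-_{ia_i}z^-_{ia_i}}{J_{ia_i}u_{ia_i}}\prod_{b_i\neq0}\frac{-\beta^+_{ib_i}z^+_{ib_i}}{J_{ib_i}u_{ib_i}},
\]
and Eq.~\eqref{eq:diff} holds for this limit with derivatives in place of differences. Different pairs $(a,b)$ carry different monomials in $z$. Choosing $v_i\in\{a_i,b_i\}$ gives $X_{\tau,\alpha}=0$ for every good $y$. By (H), $X_\tau=0$.

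Let $F=\{i\}$ and take $s_i=a\neq0$. Dropping the index $i$, the terms of this cluster are
\[
 \frac{X_{a0}B_a^-+X_{0a}B_a^+}{\Delta_{a0}}+\sum_{b\neq0,a}\frac{X_{ab}B_a^-B_b^++X_{ba}B_b^-B_a^+}{\Delta_{a0}\Delta_{ab}} .
\]
No $\alpha$-coefficient of this expression has a pole. The $\Delta_{b0}$ and $B^\pm_b$ are affine coordinates on the space of counters. Each $X_{ab,\alpha}$ is constant in the counters for $\alpha\neq0$. For $\alpha=0$ it is affine, with a linear part that does not depend on $y$. The residue along $\Delta_{ab}=0$ forces $X_{ab}\in\mathbb C\Delta_{ab}$ for $a,b\neq0$, first for good $y$ and then everywhere by (H). When these $(d-1)(d-2)$ multiples vanish, the residue along $\Delta_{a0}=0$ forces
\[
 X_{a0}=\theta B_a^++\theta'\Delta_{a0},\qquad X_{0a}=-\theta B_a^-+\theta''\Delta_{a0},
\]
with three constants for each $a$. This leaves at most $(d-1)(d-2)+3(d-1)=q$ parameters per site. When all of them vanish, $X$ is diagonal, and is zero by (H).

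Hence $\operatorname{rank}d\sigma\geq N$ at $(h,J,\eps\beta)$ whenever $(h,J,\beta)$ is near the admissible point and $\eps\neq0$ is small.

\emph{Step 6: Prove (b).} The rank-deficient variety is a cone. If it contains a hypersurface, it therefore contains the zeros of a nonconstant homogeneous polynomial $\Psi$. By Step 5, $\Psi$ is not identically zero on the test family. Write $\Psi(h,J,\eps\beta)=\eps^j[\Psi_0(h,J,\beta)+O(\eps)]$ with $\Psi_0\neq0$. The polynomial $\Psi_0$ is homogeneous of positive degree. Solving for a variable on which it depends gives an admissible zero. The bracket vanishes there at $\eps=0$ and is not divisible by $\eps$. So it has zeros arbitrarily nearby with $\eps\neq0$, contradicting Step 5.
\end{proof}

\begin{lemma}[Continuation of duals]\label{lem:cover}
There is a $G$-invariant open set $V^\circ\subset V$, with semialgebraic complement of codimension at least two, that has the following property. Each $H\in V^\circ$ has a distinguished finite set of $K$-orbits of partners outside $GH$, called its \emph{persistent duals}. They vary continuously and their number is constant. For almost every $H$ they contain all partners outside $GH$.
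\end{lemma}

\begin{proof}
Let $\mathcal S$ be the closed set of points that have an infinite stabiliser in $K$ or satisfy $\operatorname{rank}d\sigma<N$. Off $\mathcal S$ the rank is exactly $N$. We claim that $\dim\mathcal S\leq\dim V-2$ and $\dim\sigma(\mathcal S)\leq N-2$. For the points with finite stabiliser, this follows from Lemma~\ref{lem:sparse}(b).

Any other point is $K$-conjugate into the commutant $V'\subset V$ of a sum of diagonal one-site operators, exactly $j\geq1$ of which are non-scalar. There are finitely many such subspaces. At each of the $j$ sites, some amplitude with $|F|=1$ vanishes on $V'$, so $\operatorname{codim}V'\geq2jn$. The local unitaries of the other sites preserve $V'$. By (R), their generic orbits have dimension at least $(n-j-2)q$. Thus $\dim KV'\leq\dim V-2jn+jq$ and $\dim\sigma(V')\leq N-2jn+(j+2)q$, which proves the claim.

Put $V^\circ=V\setminus\sigma^{-1}(\sigma(\mathcal S))$. It is open because $\sigma$ is proper, and its complement has codimension at least two. In particular $V^\circ$ is connected, as is its intersection with any ball.

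Let $H\in V^\circ$. At every partner, $\sigma$ embeds a small transversal to the $K$-orbit as an analytic manifold of dimension $N$. So the fibre consists of finitely many orbits, and the neighbourhoods swept out by these transversals contain all nearby fibres. Call an orbit outside $GH$ persistent if its image manifold has the same germ at $\sigma(H)$ as that of $H$. A persistent orbit continues uniquely to nearby points and remains outside their $G$-orbits. An orbit inside $GH$ continues inside them. Any other image manifold meets that of $H$ in a proper analytic subset. It therefore contributes partners only on a null set near $H$, and none of them is persistent.
\end{proof}

Let $\cW$ be the space of off-diagonal $W\in V$ with $W_\tau(0)=0$ whenever $|F|=1$. Commutators of $D$ with off-diagonal one-site operators have amplitudes proportional to $\Delta_\tau$. So if $D$ has simple spectrum, $\cD\oplus\cW$ is transverse to the $K$-orbit of $D$. Every point near $D$ can then be moved into $\cD\oplus\cW$ by an element of $K$ near the identity.

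\begin{lemma}[Rigidity near diagonal Hamiltonians]\label{lem:local}
The following hold for almost every $(D,W)\in\cD\times\cW$.
(a) The orbit $GD$ is isolated in the fibre of $D$.
(b) Let $\wt H_\nu$ be partners of $D+\eps_\nu W$, where $0<\eps_\nu\to0$. Suppose they converge to a point of $GD$ or, when $d=2$, to any point of $K\cD$. Then $\wt H_\nu\in G(D+\eps_\nu W)$ for large $\nu$.
\end{lemma}

\begin{proof}
\emph{Step 1: Bound the solutions of a quadratic identity.} Let $f_1,\dots,f_p$ be linearly independent functions, with $p$ and their degrees bounded. For $1\leq j\leq k$, the solutions $(g_1,\dots,g_p)\in\cP_j^p$ of $\sum f_lg_l=0$ form a space of dimension $O(n^{j-1})$. To see this, change basis so that the $f_l$ have distinct leading monomials in a graded lexicographic order. If the $g_l$ avoid the boundedly many sites of these monomials, the nonzero products $f_lg_l$ have distinct leading monomials. Such tuples form a subspace of codimension $O(n^{j-1})$ that contains no nonzero solution.

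Now let $\omega$ be a nondegenerate quadratic form on $\mathbb R^p$, and let $v\in\cP_j^p$ satisfy $\omega(v)=0$. Let $L$ be the span of the values of $v$, and let $L_0$ be the radical of $\omega|_L$. Split $L=L_0\oplus L'$ and $v=v_0+v'$. Then $\omega(v')=0$, and the values of $v'$ span the nondegenerate space $L'$. For fixed $L'$, the tangent vectors to the set of such maps satisfy $\omega(v',\dot v')=0$. By the previous paragraph, $v'$ lies in a fixed semialgebraic set of dimension $O(n^{j-1})$. By comparison, $\dim\cP_j$ has order $n^j$.

\emph{Step 2: Read the amplitudes from $Q$.} We claim that, for generic $(D,W)$ and all $\wt W\in\cW$,
\begin{align}
 Q(D,\wt W)\in\cD\ &\Longrightarrow\ \wt W=0,\label{eq:pos}\\
 Q(D,\wt W)-Q(D,W)\in\cD\ &\Longrightarrow\ \wt W_\tau=e^{i\theta_\tau}W_\tau\ \text{ or }\ \wt W_\tau=e^{i\theta_\tau}\overline{W_\tau}\quad\text{for each }\tau.\label{eq:phase}
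\end{align}

For Eq.~\eqref{eq:pos}, Lemma~\ref{lem:sparse}(a) gives $|\wt W_\tau|^2=\Delta_\tau r$. Apply Step 1 with $j=\ell$ to $v=(\wt W_\tau,\Delta_\tau,r)$, which takes values in a light cone in $\mathbb R^4$. Since $\Delta_\tau$ is generic, $L_0\neq0$. Orthogonal null vectors of a Lorentzian form are parallel, so $\wt W_\tau\in\mathbb C\Delta_\tau$. The multiple is zero, by degree if $|F|\geq2$ and by the definition of $\cW$ if $|F|=1$.

For Eq.~\eqref{eq:phase} we have $|\wt W_\tau|^2-|W_\tau|^2=\Delta_\tau r$ with $r\in\cP_{2w-\ell}$. First let $|F|=1$. Adding a multiple of $\Delta_\tau$ to $W_\tau$ preserves the form of the equation, so we may regard $(W_\tau,\Delta_\tau)$ as a generic triple of real elements of $\cP_\ell$. Apply Step 1 to $v=(W_\tau,\Delta_\tau,\wt W_\tau,r)$, with values in $\mathbb R^6$. No nontrivial combination of a generic triple lies in a given semialgebraic set of dimension $O(n^{\ell-1})$. Hence $L_0$ projects onto the first three coordinates. It is then maximal isotropic, so $L=L_0$. Thus $\wt W_\tau$ is a real-linear function of $(W_\tau,\Delta_\tau)$ that is isometric in $W_\tau$. Evaluating at the zero configuration removes the multiple of $\Delta_\tau$.

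If $|F|\geq2$, then $W_\tau$, $\wt W_\tau$ and $r$ have degree less than $\ell$. By Step 1 with $p=1$, a nonzero $r$ would confine $\Delta_\tau$ to a set of dimension $O(n^{\ell-1})$. So $r=0$. For $w\geq1$, repeat the previous argument with $j=w$ and $v=(W_\tau,\wt W_\tau)$. For $w=0$ the claim is immediate.

\emph{Step 3: Separate the triangles in $T$.} A \emph{triangle type} $\triangle$ consists of a set $C$ and three distinct configurations on $C$, pairwise within Hamming distance $k$, that do not all agree at any site. Its three sides are different unoriented transitions. Their amplitudes $w_1,w_2,w_3$, taken cyclically, are functions of the configuration $y$ outside $C$. We have
\[
 T=\sum_\triangle2\operatorname{Re}(w_1w_2w_3)\,R_\triangle,
\]
where $R_\triangle$ collects the indicators and denominators at the three corners. Let $\mathcal N_\triangle$ be the span of the at most eight products of the nonconstant $w_l$, each factor being conjugated or not. We claim that, for generic $W$ and then generic $D$,
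\begin{equation}\label{eq:tri}
 \sum_\triangle\nu_\triangle R_\triangle\in\cL(D)\ \text{ with }\nu_\triangle\in\mathcal N_\triangle\quad\Longrightarrow\quad\text{all }\nu_\triangle=0 .
\end{equation}

Regard this as a linear system over the field $\mathbb C(D)$, with one row for each $s$. It has $n^{O(1)}$ columns, and each row has a common denominator of degree $n^{O(1)}$. By Cramer's rule, its kernel is spanned by vectors of polynomials in $D$ of degree $n^{O(1)}$. Take one such vector.

Elements of $\cP_2$ take arbitrary values on any four configurations. So for a triangle $s,s',s''$, the only forms $D(s)-D(t)$, $t\neq s$, that vanish on the subspace $D(s)=D(s')=D(s'')$ have $t\in\{s',s''\}$. Multiply row $s$ by these two forms and restrict to the subspace. Only this triangle survives. Writing $\Delta',\Delta''$ for the two gaps, we obtain
\begin{equation}\label{eq:res}
 \nu_\triangle(D)(y)=0\quad\text{whenever}\quad\Delta'(y)=\Delta''(y)=0 .
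\end{equation}

Mark eight sites outside $C$. Let $Y_l$ consist of the $y$ that equal $1$ at the $l$th marked site and $0$ at the other marked sites. For any $y_l\in Y_l$, the values of the nonconstant amplitudes at $y_1,\dots,y_8$ can be chosen freely by varying $W$. So for generic $W$, the products spanning $\mathcal N_\triangle$ are linearly independent on every such tuple.

Elements of $\cP_1$ take arbitrary values on three configurations, so varying $D$ can add any pair of functions in $\cP_1$ to $(\Delta',\Delta'')$. In particular, there is a 16-dimensional affine space through any given $D^0$ whose coordinates shift $(\Delta',\Delta'')$ by separate constants on each $Y_l$. By Eq.~\eqref{eq:res}, $\nu_\triangle$ vanishes on the subset $\prod_lX_l$ of this space. Here $X_l\subset\mathbb C^2$ is the set of values of $-(\Delta',\Delta'')$ on $Y_l$ at $D^0$.

Choose $D^0$ so that the two gaps are binary numbers read from disjoint sets of $\lfloor n/3\rfloor$ unmarked sites. Then $X_l$ is a square grid of side $2^{\lfloor n/3\rfloor}$, on which no nonzero polynomial of degree $n^{O(1)}$ vanishes. This last property is open in $D^0$. Hence $\nu_\triangle$ vanishes on an open set of $D$, which proves Eq.~\eqref{eq:tri}.

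\emph{Step 4: Fix the phases.} Suppose $\wt W$ has the form \eqref{eq:phase} and $T(D,\wt W)-T(D,W)\in\cL(D)$. By Eq.~\eqref{eq:tri}, $\operatorname{Re}(\wt w_1\wt w_2\wt w_3)=\operatorname{Re}(w_1w_2w_3)$ for every triangle. By independence of the products, the nonconstant sides of a triangle are either all conjugated or all unconjugated.

One-site amplitudes are nonconstant, and any two at different sites lie in a common triangle. Every transition with $|F|\geq2$ lies in a triangle with its restrictions to one site and to the remaining sites. After a global transposition, if needed, no amplitude is therefore conjugated. The phases $\theta_\tau$ then sum to zero modulo $2\pi$ around all these triangles, and around one-site triangles. It follows that $\theta_{(F,a,b)}=\sum_{i\in F}(\theta_{ia_i}-\theta_{ib_i})$ for some angles $\theta_{ia}$. So $\wt W\in G_0W$, where $G_0\subset G$ is generated by diagonal local unitaries and transposition.

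\emph{Step 5: Pass to exact spectra.} Let $E^\sharp$ be the orthogonal projection of $E$ onto $\cD$. Let $\Pi_D$ be the orthogonal projection onto $\cL(D)^\perp$, which is analytic near a generic $D$. Consider the following function of the labelled eigenvalues of $D+\eps W$:
\[
 \Sigma_\eps(D,W)=\bigl(E^\sharp,\ \eps^{-2}(E-E^\sharp),\ \eps^{-3}\Pi_{E^\sharp}E\bigr).
\]
Since $E^\sharp=D+O(\eps^2)$, it extends analytically to $\eps=0$, with $\Sigma_0=(D,Q-Q^\sharp,\Pi_DT)$. By Steps 2--4, the generic fibre of $\Sigma_0$ is a $G_0$-orbit. At a generic point its rank is locally constant, so $\Sigma_0$ is an immersion on a transversal to that orbit. Hence $\Sigma_\eps$ is injective on one fixed small transversal for all small $\eps$.

Suppose the $\wt H_\nu$ converge to a point of $GD$. Use $G$ to write them as $\wt D_\nu+\eps_\nu\wt W_\nu\in\cD\oplus\cW$, converging to $D$. Their labelled eigenvalues equal those of $D+\eps_\nu W$. If $\wt W_\nu$ were unbounded, we could divide $E-E^\sharp$ by $\|\eps_\nu\wt W_\nu\|^2$ and pass to a limit. That would give a unit vector $\wt W$ with $Q(D,\wt W)\in\cD$, contrary to Eq.~\eqref{eq:pos}. The same normalisation, applied to partners of $D$ itself, proves (a).

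So $\wt W_\nu$ is bounded, and each limit point satisfies $\Sigma_0(D,\wt W)=\Sigma_0(D,W)$. For large $\nu$, an element of $G_0$ therefore moves $(\wt D_\nu,\wt W_\nu)$ into the transversal. Injectivity gives (b) in this case.

\emph{Step 6: Exclude other diagonal limits when $d=2$.} A diagonal partner of $D$ is $D'=D\circ\pi$ for a permutation $\pi$ of the configurations. Since $D$ is generic, composition with $\pi$ preserves $\cD$. So $\pi$ preserves the kernel of the orthogonal projection onto $\cD$. This kernel is proportional to $\kappa(\operatorname{dist}(s,s'))$, with $\kappa$ defined in Eq.~\eqref{eq:kappa} below. By Eq.~\eqref{eq:levels}, $\pi$ is an automorphism either of the cube or of the cube with antipodal edges added. Opposite edges of any 4-cycle in these graphs have the same direction, so $\pi$ permutes the directions. If $\pi$ preserves the cube, then $D'\in GD$.

Otherwise $\pi$ sends every antipodal pair $s,\bar s$ to an adjacent pair. The boundedness argument of Step 5, applied at the generic point $D'$, gives $Q(D,W)\circ\pi\in\cL(D')$. Suppose this holds for all $D$ in an open set, with $W$ fixed and generic. Cramer's rule gives a nonzero polynomial $\chi(D')$ of degree $n^{O(1)}$ such that $\chi\,(Q\circ\pi)$ is a combination of the generators of $\cL(D')$ with polynomial coefficients. In row $s$, these generators have no pole along $D'(s)=D'(\bar s)$. The function $Q\circ\pi$ has such a pole for all but one antipodal pair. Thus $\chi$ has $2^{n-1}-1$ distinct linear factors, which is impossible.
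\end{proof}

Let $\hat n_i=1-|0\rangle\langle0|_i$ and $\hat p=\sum_i\hat n_i$. Let $V_0\subset V$ be the commutant of all the $\hat n_i$. Its elements are sums $H=\sum_{|S|\leq k}h_S$, where $h_S$ acts on the nonzero levels of the sites in $S$, and vanishes unless all those sites are occupied. On the subspace whose occupied set, or \emph{pattern}, is $P$, such an element acts as $H|_P=\sum_{S\subset P}h_S$. This is a $k$-local Hamiltonian on $|P|$ sites of dimension $d-1$. For $d=2$ we have $V_0=\cD$.

Let $H_*$ be the orthogonal projection of $d^n|0\cdots0\rangle\langle0\cdots0|$ onto $V$. Then $H_*=\kappa(\hat p)$, where
\begin{equation}\label{eq:kappa}
 \kappa(p)=\sum_{j\leq k}[t^j]\,(1+(d-1)t)^{n-p}(1-t)^p .
\end{equation}
This is a polynomial in $(n,p)$ with leading form $((d-1)n-dp)^k/k!$. For $d=2$ it satisfies $\kappa(n+1-p)=(-1)^k\kappa(p)$. It follows that $\kappa(0)=\|H_*\|^2$ is the simple top eigenvalue of $H_*$, with a gap of order $n^{k-1}$. It also follows that, for bounded $p$ and $0\leq p'\leq n$,
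\begin{equation}\label{eq:levels}
 \kappa(p')=\kappa(p)\iff p'=p,\ \text{ or }\ d=2,\ k\text{ is even and }p'=n+1-p .
\end{equation}
Let $\cE_p$ be the eigenspace of $H_*$ with eigenvalue $\kappa(p)$.

\begin{lemma}[A region where all partners are controlled]\label{lem:anchor}
If $d\geq3$, assume Theorem~\ref{thm:spec} in local dimension $d-1$. There are $D_1\in\cD$ and a neighbourhood $O$ of $D_1$ in $V_0$ such that all partners of elements of $O$ lie in $KV_0$. If $d\geq3$, almost every $H\in O$ has fibre $GH$.
\end{lemma}

\begin{proof}
\emph{Step 1: The fibre of $H_*$ is $KH_*$.} For a unit vector $\psi$, let $H_\psi$ be the projection of $d^n|\psi\rangle\langle\psi|$ onto $V$. We claim that
\begin{equation}\label{eq:extremal}
 \|H_\psi\|^2\leq\kappa(0),\quad\text{with equality only for product states.}
\end{equation}
Given this, let $\psi$ be the top eigenvector of a partner $H$ of $H_*$. Then $\kappa(0)=\langle H,H_\psi\rangle\leq\|H\|\|H_\psi\|\leq\kappa(0)$, so $H=H_\psi\in KH_*$.

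For $d=2$ the claim is a known bound on sector lengths~\cite{WG,ACKK}. A ternary tree gives $3^j$ pairwise anticommuting Pauli operators of weight $j$~\cite{JKMN}, and their squared expectations sum to at most $1$. Averaging over sites and Pauli labels bounds the weight-$j$ part of $\|H_\psi\|^2$ by $\binom nj$. Equality for $j=1$ makes every one-site marginal pure.

For $d\geq3$, let $\mathsf F_i$ swap site $i$ between two copies. Then $\|H_\psi\|^2$ is the expectation of $\sum_{|S|\leq k}\prod_{i\in S}(d\,\mathsf F_i-1)$ in $\psi\otimes\psi$. Measure all the swaps, and let $j$ count the outcomes $-1$. The operator takes a value $f(j)$, which is a polynomial in $(n,j)$ with leading form $((d-1)n-2dj)^k/k!$. Also $f(0)=\kappa(0)$. Since $0.6<(d-1)/d$, there are constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:fj}
 f(0)-f(j)\geq n^{k-1}j\,\bigl(c_1-c_2[j>0.6n]\bigr).
\end{equation}

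We show that $\Pr(j>0.6n)\to0$ uniformly over states $\phi\otimes\chi$, by the familiar device of a symmetric extension. Take $L=10d$ copies of the second system. Let $X_l=n^{-1}\sum_i\mathsf F_i^{(l)}$, where the swaps are between the first system and copy $l$. Then $\|[X_l,X_{l'}]\|\leq2/n$. Moreover $\sum_lX_l\geq1-d$. Indeed, the eigenvalues of the Jucys--Murphy element $\sum_l\mathsf F_i^{(l)}$ are contents of boxes in Young diagrams with at most $d$ rows~\cite{OV}.

Choose a continuous $g\geq0$ that equals $1$ on $[-1,-0.2]$ and $0$ on $[-0.1,1]$. In the $C^*$-algebra of bounded sequences modulo null sequences, the $X_l$ commute and $\prod_lg(X_l)=0$. Hence $\|\prod_lg(X_l)\|\to0$. The partial expectation of this product in $\chi^{\otimes L}$ is the $L$th power of the positive operator $\langle\chi|g(X_1)|\chi\rangle$. That operator therefore tends to zero in norm, uniformly in $\chi$, as required.

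Now use the Schmidt decomposition of $\psi$ at site $i$. It writes $(1-\mathsf F_i)\psi\otimes\psi$ as a sum of at most $2d^2$ orthogonal vectors of the form $\phi\otimes\chi$. So $\Pr(j>0.6n\mid\mathsf F_i=-1)\to0$ uniformly as well. Writing $j=\sum_i[\mathsf F_i=-1]$ in Eq.~\eqref{eq:fj} gives $\kappa(0)-\|H_\psi\|^2\geq\frac12c_1n^{k-1}\,\mathbb Ej$. Finally, $\mathbb Ej=0$ only for product states. This proves Eq.~\eqref{eq:extremal}.

\emph{Step 2: Conservation of $\hat p$ is visible in the spectrum.} Sort eigenvalues in decreasing order and put
\[
 \delta(H)=d^{-n}\sum_j\lambda_j(H)\lambda_j(H_*)-\lambda_1(H).
\]
Suppose $H$ is near $H_*$ and commutes with $\hat p$. Both terms then equal $\langle H,H_*\rangle=\langle0|H|0\rangle$, so $\delta(H)=0$.

By Step 1, every partner $\wt H$ is near $KH_*$. Replace it by the point of its $K$-orbit closest to $H_*$. Stationarity implies that $\wt H$ has no entries between $|0\rangle$ and the states with $p=1$. Let $\Xi$ be the part of $\wt H$ that joins different eigenspaces of $H_*$. Second-order perturbation theory about $\wt H-\Xi$ gives
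\[
 0=\delta(\wt H)=\tfrac12\|\Xi\|^2-\sum_{\tau=(F,a,0),\ |F|\geq2}\frac{|\wt W_\tau(0)|^2}{\kappa(0)-\kappa(|F|)}+o(\|\Xi\|^2)\qquad\text{as }\wt H\to H_*,
\]
where the $\wt W_\tau$ are the amplitudes of $\wt H$.

A transition that changes $p$ preserves $\kappa(p)$ for at most $k-1$ values of $p$, and hence on a set of density $O(n^{-1/2})$. By (H), $\|\Xi\|^2\geq\frac12d^{-k}\sum\|\wt W_\tau\|_2^2$, summed over all such transitions. For $|F|\geq2$ we have $|\wt W_\tau(0)|^2\leq\dim\cP_{k-2}\,\|\wt W_\tau\|_2^2$. The sum in the display is therefore $O(1/n)\|\Xi\|^2$. Hence $\Xi=0$, and $\wt H$ commutes with $\hat p$. Both $H$ and $\wt H$ are near $H_*$, so they are isospectral on each $\cE_p$.

\emph{Step 3: Choose $D_1$ and find its partners.} Fix $p_0\geq k+2$, with $p_0\geq n_0(k,d-1)$ if $d\geq3$. Call the integers from $p_0$ to $p_0+2k+1$ \emph{test sizes}, and the patterns of these sizes \emph{test patterns}. Let $Z$ be a small generic real combination of the products $\prod_{l=1}^k(\hat n_{i_l}-\hat n_{j_l})$ on $2k$ distinct sites. Put $D_1=H_*+Z$.

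The function $Z$ vanishes for $p<k$ and for $p>n-k$. For a test size $p$, it takes different values on any two patterns $P\neq P'$ occurring in $\cE_p$. Indeed, by Eq.~\eqref{eq:levels} they are not complementary. So some $i_1\in P$ and $j_1\notin P$ lie on the same side of $P'$. This pair extends to a product that is nonzero on $P$ and zero on $P'$.

We need two observations.
\begin{enumerate}
\item[(i)] If an element of $V$ commutes with $\hat p$ and preserves patterns on the sectors $p<k$, then it lies in $V_0$. For if $(F,a,b)$ preserves $p$ but changes the pattern, then $a$ has at most $|F|-1$ occupied sites. Its amplitude is determined by the configurations with at most $k-|F|$ further occupied sites.
\item[(ii)] For $X\in V_0$, the normalised trace of $(X|_P)^2$ has degree at most $2k$ in the indicator of $P$. Its average $\mu_X(p)$ over $|P|=p$ is thus a polynomial in $p$ of degree at most $2k$. For bounded $p$, the normalised trace $\bar\mu_X(p)$ of $X^2$ on $\cE_p$ is a polynomial of degree at most $2k+1$. It equals $\mu_X(p)$, or $[(n+1-p)\mu_X(p)+p\,\mu_X(n+1-p)]/(n+1)$ in the second case of Eq.~\eqref{eq:levels}.
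\end{enumerate}

Let $H_*+\wt Z$ be a partner of $D_1$, normalised as in Step 2. Then $\wt Z$ vanishes on $\cE_p$ for $p<k$. By (i), $\wt Z=\sum_{|S|=k}h_S\in V_0$.

If $d\geq3$, then (ii) gives $\mu_{\wt Z}=\mu_Z$, so $\wt Z|_P=0$ for $|P|>n-k$. Inclusion--exclusion gives $\sum_{S\supset R}h_S=0$ on $(\mathbb C^{d-1})^{\otimes n}$ whenever $|R|=k-1$. Only one term in this sum involves a given site outside $R$, so that term acts trivially there. Hence every $h_S$ is scalar.

For every $d$, then, $\wt Z$ is a function of the pattern, and there are finitely many possibilities for it. By multiplicities, it also separates the patterns in $\cE_p$ for each test size $p$.

\emph{Step 4: Perturb within $V_0$.} Let $H=D_1+X$ with $X\in V_0$ and $X\to0$. By Steps 2 and 3, each partner is $K$-conjugate to an operator $\wt H=H_*+\wt Z+\wt X+\eta$ that commutes with $\hat p$. Here $\wt X\in V_0$, every entry of $\eta$ changes the pattern, and both tend to zero.

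For a test size $p$, the function $\wt Z$ separates patterns, so $\eta$ shifts the eigenvalues on $\cE_p$ only at second order. Thus the eigenvalues of $\wt X$ and $X$ there agree up to $O(\|\eta\|^2)$. Since these eigenvalues tend to zero,
\[
 \bar\mu_X(p)-\bar\mu_{\wt X}(p)=o(\|\eta\|^2).
\]
There are $2k+2$ test sizes, so by (ii) this estimate extends to $p<k$. For those $p$ we have $Z=\wt Z=0$ on $\cE_p$, and the left side is exactly the normalised trace of $\eta^2$ on $\cE_p$. By (i), the sum of these traces is a positive definite form in $\eta$. So $\eta=0$ for small $X$, which proves the first assertion.

\emph{Step 5: Use the induction hypothesis.} Let $d\geq3$ and let $H\in O$ be generic. By Step 4, for each test pattern $P$ the block $H|_P$ is isospectral to a block of $\wt H$ with a pattern of the same size. The block $H|_P$ is generic in local dimension $d-1$. So some $g_P$ carries one block to the other, where $g_P$ consists of a bijection of sites, local unitaries and possibly transposition.

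For $|S|=k$, the component $(H|_P)_S$ does not depend on $P\supset S$, and the same holds for $\wt H$. The norms of these components of $H$ are distinct. They must therefore be exactly the $\binom nk$ corresponding norms for $\wt H$, and $g_P(S)$ does not depend on $P$. The site bijections of nested test patterns consequently agree. Inclusions connect all the test patterns that contain a given site, so the bijections are restrictions of one permutation. Undo that permutation.

By (R), the one-site factors of $g_P$ for nested test patterns agree up to sign. Negation of traceless matrices preserves spectra only in dimension two, where it is an anti-automorphism. So if $d\geq4$, all the $g_P$ are restrictions of one transformation $g$. If $d=3$, the same holds up to a sign $\varsigma_P$ common to all sites of $P$.

This sign is constant. For odd $k$, that follows from the $k$-site components. For even $k$, fix $S\subset P$ with $|S|=k-1$, and let $v(P)=(H|_P)_S$. This is affine in the indicator of $P$, so for distinct $i,j\notin P$,
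\[
 v(P)-v(P\cup i)-v(P\cup j)+v(P\cup i\cup j)=0 .
\]
Generically this is the only linear relation among the four vectors. The same relation holds for $\wt H$, so the four signs agree when all four patterns are test patterns. Such squares connect all test patterns.

Extend $g$ to an element of $G$ that fixes $|0\rangle\langle0|$ at every site. Then $\wt H-gH\in V_0$ vanishes on all test patterns. By (ii), $\mu_{\wt H-gH}$ vanishes identically, so $\wt H=gH$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:spec}]
We use induction on $d$. For $d=2$, Lemma~\ref{lem:anchor} requires no hypothesis. Choose $(D,W)$ as in Lemma~\ref{lem:local}, with $D\in O\cap\cD$. The complement of $V^\circ$ is $K$-invariant and null. By transversality and Fubini's theorem, we may also arrange that $D+\eps W\in V^\circ$ along a sequence $\eps\to0$. Suppose that the number of persistent duals is positive.

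If $d=2$, the persistent duals of $D+\eps W$ accumulate in the fibre of $D$. This fibre lies in $K\cD$ by Lemma~\ref{lem:anchor}, which contradicts Lemma~\ref{lem:local}(b).

If $d\geq3$, Lemma~\ref{lem:local}(a) gives a $G$-invariant neighbourhood $\Omega$ of $GD$ whose closure meets the fibre of $D$ only in $GD$. Choose a ball in $\Omega$ around $D$ whose fibres avoid $\partial\Omega$. The number of persistent duals outside $\Omega$ is constant on the intersection of this ball with $V^\circ$, since that set is connected. By Lemma~\ref{lem:anchor}, the ball contains a point $H$ with fibre $GH\subset\Omega$. All points near $H$ also have their fibres in $\Omega$, so the constant is zero. The persistent duals of $D+\eps W$ therefore accumulate in $GD$. This again contradicts Lemma~\ref{lem:local}(b).

So there are no persistent duals, and by Lemma~\ref{lem:cover} almost every $H\in V$ has fibre $GH$. The exceptional set is semialgebraic and null, so it lies in a proper algebraic subset.
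\end{proof}

\section*{Proof of Proposition~\ref{prop:count}}

\begin{proof}
By Eq.~\eqref{eq:contrast} and Step 1 of the proof of Theorem~\ref{thm:id}, the algebra is $U(\operatorname{End}\mathcal H\otimes1)U^\dagger$, which has dimension $d^{2n}$. In a model with $n'$ concepts, the same generators lie in an algebra of dimension $d^{2n'}$. Hence $n'\geq n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Duffy} C. Duffy, C. Fredriksson, M. O'Riordan, and C. M. Gilligan-Lee, Unsupervised learning of physical concepts via causal representation learning, arXiv:2611.36683.
\bibitem{Rajendran} G. Rajendran, S. Buchholz, B. Aragam, B. Sch\"olkopf, and P. Ravikumar, Learning interpretable concepts: Unifying causal representation learning and foundation models, arXiv:2402.09236.
\bibitem{HST} A. Hyv\"arinen, H. Sasaki, and R. E. Turner, Nonlinear ICA using auxiliary variables and generalized contrastive learning, arXiv:1805.08651.
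\bibitem{Zhang} K. Zhang, S. Xie, I. Ng, and Y. Zheng, Causal representation learning from multiple distributions: A general setting, arXiv:2402.05052.
\bibitem{ZLL} P. Zanardi, D. A. Lidar, and S. Lloyd, Quantum tensor product structures are observable induced, Phys. Rev. Lett. \textbf{92}, 060402 (2004).
\bibitem{CPR} J. S. Cotler, G. R. Penington, and D. H. Ranard, Locality from the spectrum, Commun. Math. Phys. \textbf{368}, 1267 (2019).
\bibitem{LS} N. Loizeau and D. Sels, Quantum mereology and subsystems from the spectrum, arXiv:2409.01391.
\bibitem{Stoica} O. C. Stoica, Does the Hamiltonian determine the tensor product structure and the 3d space?, arXiv:2401.01793.
\bibitem{Soulas} A. Soulas, G. Franzmann, and A. Di Biagio, On the emergence of preferred structures in quantum theory, arXiv:2512.07468; see also O. C. Stoica, arXiv:2603.07674.
\bibitem{QR} X.-L. Qi and D. Ranard, Determining a local Hamiltonian from a single eigenstate, arXiv:1712.01850.
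\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators} (Springer, 1976), Chap.~II.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, 1998).
\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Chap.~10.
\bibitem{FM} Y. Filmus and E. Mossel, Harmonicity and invariance on slices of the Boolean cube, Probab. Theory Relat. Fields \textbf{175}, 721 (2019).
\bibitem{WG} N. Wyderka and O. G\"uhne, Characterizing quantum states via sector lengths, J. Phys. A \textbf{53}, 345302 (2020).
\bibitem{ACKK} E. R. Anschuetz, C.-F. Chen, B. T. Kiani, and R. King, Strongly interacting fermions are non-trivial yet non-glassy, arXiv:2408.15699.
\bibitem{JKMN} Z. Jiang, A. Kalev, W. Mruczkiewicz, and H. Neven, Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning, Quantum \textbf{4}, 276 (2020).
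\bibitem{OV} A. Okounkov and A. Vershik, A new approach to representation theory of symmetric groups, Selecta Math. \textbf{2}, 581 (1996).
\end{thebibliography}

\end{document}
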